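# Tight Composition Bounds for Non-Adaptive Streaming CW-Privacy

Claude

*Autonomous unpublished manuscript*

## 1 Privacy Regions and Their Products

This section recalls the description of privacy by regions, which we use to strengthen the composition theorem of [1] for coupled-worlds privacy (CW-P). In that theorem a mechanism is run on $t$ consecutive windows of $n$ rows. Each run has privacy loss $\epsilon$, and changing the known part of the window changes output probabilities by a factor of at most $e^\gamma$. The total loss is then at most $\epsilon+(t-1)\gamma$. We improve this in three ways.

- **The optimal region.** Under the same hypotheses the loss is at most $\epsilon+t\gamma^2/2+\gamma\sqrt{2tL}$, with additive error $e^{-L}$ (Theorem 2). The region behind this bound is exactly optimal among bounds that do not involve $n$ (Theorem 4).
- **No hypothesis on $\gamma$.** If every single row is protected and $\epsilon\le1/100$, privacy of one run already implies composition (Theorem 3). For long streams and sufficiently small $\epsilon$, the loss is $O(tn\epsilon^2+\epsilon\sqrt{tnL})$. Here [1], combined with group privacy, gives $O(tn\epsilon)$.
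- **Matching bounds.** For pure privacy of single rows, we determine the worst-case loss up to absolute constants, jointly in all the parameters, in the range stated in Theorem 5.

All distributions have finite support. We write $f\lesssim g$ if $f\le Cg$ for an absolute constant $C$, and $f\asymp g$ if also $g\lesssim f$.

### 1.1 Case of two distributions

Write $P\approx_{\epsilon,\delta}Q$ if, for every event $S$,
$$P(S)\le e^\epsilon Q(S)+\delta\quad\text{and}\quad Q(S)\le e^\epsilon P(S)+\delta .$$
We omit $\delta$ when it is zero. These are linear constraints on the region
$$R(P,Q)=\operatorname{convex}\{(P(S),Q(\bar S))\},$$
so a smaller region means more privacy. The relation is preserved by post-processing and by mixing with common weights. A chain of $j$ such relations gives one with parameters $(j\epsilon,\ je^{(j-1)\epsilon}\delta)$.

The extremal pair is randomized response:
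$$U^0_{\epsilon,\delta}=\Big(\delta,\ \frac{(1-\delta)e^\epsilon}{1+e^\epsilon},\ \frac{1-\delta}{1+e^\epsilon},\ 0\Big),$$
with $U^1_{\epsilon,\delta}$ the same vector reversed. We use the composition theorem of Kairouz, Oh and Viswanath [2], in the form with unequal parameters that follows from [3, Theorem 3.2].

**Theorem 1 ([2, 3]).** *Let $P^0,P^1$ be laws of sequences generated one term at a time. Suppose that, after every history, the two conditional laws of term $i$ are $(\epsilon_i,\delta_i)$-close. Then*
$$R(P^0,P^1)\subseteq R\Big(\bigotimes_iU^0_{\epsilon_i,\delta_i},\ \bigotimes_iU^1_{\epsilon_i,\delta_i}\Big).$$

### 1.2 Case of coupled worlds

CW-P is due to Bassily, Groce, Katz and Smith [4]. We use the version in [1], where the simulator is the mechanism itself. Let $\Delta$ be a class of joint laws of a database $X$ and auxiliary information, and let $\Gamma$ be a class of pairs $(priv,alt)$.

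**Definition 1.** *A mechanism $M$ is $(\epsilon,\delta,\Delta,\Gamma)$-CW private if, for every law in $\Delta$ and pair in $\Gamma$, the laws of $M(X)$ and $M(alt(X))$ are $(\epsilon,\delta)$-close conditionally on each possible value of $priv(X)$ and the auxiliary information.*

We suppress $\Delta$ and $\Gamma$ below.

## 2 Composition in the Streaming Setting

**Problem setting.** Rows are i.i.d. from a distribution $D$, and each step replaces the oldest fraction $c$ of a window of $n$ rows. Put $b=cn$ and $k=1/c$. Both are integers, and we take $k,t\ge2$. The stream consists of blocks $B_1,\dots,B_{t+k-1}$ of $b$ rows each. Window $i$ and its *context* are
$$X_i=(B_i,\dots,B_{i+k-1}),\qquad X_{i\downarrow}=(B_{i+1},\dots,B_{i+k-1}).$$
The composite mechanism is $G(X)=(M(X_1),\dots,M(X_t))$, with auxiliary information $X_{t\downarrow}$. If $M$ is randomized, each run uses fresh coins. As in the factorization used in [1], the blocks remain independent given $priv$, and $alt$ acts on each window separately.

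**Notation.** Fix a pair in $\Gamma$ and a value of $priv$. The output $Y_i$ is $M(X_i)$ in world $0$ and $M(alt(X_i))$ in world $1$. In world $w$, let $p_i^w(\cdot\mid z)$ be its law given $X_{i\downarrow}=z$. Let $P^w$ be the law of $(Y_1,\dots,Y_t)$ given a fixed value of $X_{t\downarrow}$.

**Assumptions.** Each result says which of the following it uses. The first two are required for all pairs in $\Gamma$ and all values of $priv$.

- **(A1)** $p_i^0(\cdot\mid z)\approx_{\epsilon,\delta}p_i^1(\cdot\mid z)$ for all $i,z$. This is CW-privacy of one run.
- **(A2)** $p_i^0(\cdot\mid z)\approx_{\gamma}p_i^1(\cdot\mid z')$ for all $i,z,z'$.
- **(A3)** $\Gamma$ consists of one pair for each row $r$ of the stream: $priv$ is the value of row $r$, and $alt$ replaces it by a blank $\bot$.

The hypotheses of [1] give (A1) with $(\epsilon,\delta)=(\epsilon_{max},0)$, since $\epsilon_{max}$ is the largest log-ratio on a common support. Its third assumption is (A2). We read its ratio bounds in both directions, as its two-sided definition of privacy requires. If its third assumption is kept one-sided, (A2) still follows with $\gamma+2\epsilon_{max}$. Its conclusion is $(\epsilon_{max}+(t-1)\gamma,\ t\delta_{max})$-privacy.

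**Earlier work.** The closest result is that of [1]. Bhaskar et al. [5] compose particular noiseless queries on databases that are refreshed between queries. Breutigam and Reischuk [6] answer queries on disjoint random parts of a database. Bai et al. [7] show that linear composition of Pufferfish privacy on a fixed database forces constraints of the differential privacy (DP) type. In our setting the windows overlap and $M$ need not satisfy DP.

The first lemma uses the same conditioning as [1, Lemma 1], but reads the outputs from last to first.

**Lemma 1.** *In world $w$, the law of $Y_i$ given $(B_{>i},Y_{>i})$ is $p_i^w(\cdot\mid X_{i\downarrow})$. Hence its law given $Y_{>i}$ is a mixture of the laws $p_i^w(\cdot\mid z)$, over contexts $z$ consistent with $priv$ and $X_{t\downarrow}$.*

*Proof.* The later outputs depend only on $B_{>i}$ and later coins. So $B_i$ and the coins of run $i$ are independent of $(B_{>i},Y_{>i})$. This proves the first claim, and averaging over $B_{>i}$ proves the second. ∎

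**Theorem 2.** *Under (A1) and (A2),*
$$R(P^0,P^1)\subseteq R\big(U^0_{\epsilon,\delta}\otimes(U^0_\gamma)^{\otimes(t-1)},\ U^1_{\epsilon,\delta}\otimes(U^1_\gamma)^{\otimes(t-1)}\big).\tag{1}$$
*In particular, $G$ is $(\epsilon+(t-1)\gamma,\ \delta)$-CW private. For every $L>0$ it is also CW private with parameters*
$$\Big(\epsilon+\tfrac12(t-1)\gamma^2+\gamma\sqrt{2(t-1)L},\ \ \delta+e^{-L}\Big).$$

*Proof.* Generate the outputs in the order $Y_t,\dots,Y_1$. The two laws of $Y_t$ are $(\epsilon,\delta)$-close by (A1).

For $i<t$, Lemma 1 writes the two conditional laws of $Y_i$ as mixtures. After a history that is impossible in world $w$, use $p_i^w(\cdot\mid z)$ for any consistent $z$. The mixing weights may differ between the worlds, but (A2) can be averaged over $z$ and $z'$ separately. So the mixtures are $\gamma$-close, and Theorem 1 gives (1).

Outside an event of probability $\delta$, the log-likelihood ratio of the product pair is at most $\epsilon$ plus a sum of $t-1$ independent variables. Each takes the values $\pm\gamma$ and has mean $\gamma\tanh(\gamma/2)\le\gamma^2/2$. The trivial bound on this sum gives the first guarantee, and Hoeffding's inequality gives the second. ∎

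## 3 Composition without the Bound across Contexts

In this section we drop (A2). We assume (A1) and (A3), with $0<\epsilon\le1/100$.

Two contexts may give output laws at distance of order $n\epsilon$, but typical contexts give distance of order $\sqrt n\,\epsilon$. For DP this observation underlies the max-information and perfect generalization bounds of [8, 9], extended to $\delta>0$ in [10, 11]. Composition against a reference law that does not depend on the sample is studied in [12, 13], for mechanisms protected by their own fresh coins. We borrow both ideas. The added difficulty is that the block protecting one run is also part of the input to other runs.

**Additional notation.** Put
$$s=\min\{k,t\}-1,\qquad m=sb .$$
Thus $m=(1-c)n$ once $t\ge k$. Fix the protected row $r$, its value, and $X_{t\downarrow}$. Let $Z_i$ list the rows of $X_{i\downarrow}$ that remain random. There are at most $m$ of them, and they lie in blocks $i+1,\dots,\min\{i+s,t\}$. We now write $p_i^w(\cdot\mid\zeta)$ for the law of $Y_i$ given $Z_i=\zeta$.

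**Lemma 2.** *Changing one coordinate of $(w,\zeta)$ changes $p_i^w(\cdot\mid\zeta)$ to a $(6\epsilon,7\delta)$-close law. If $\delta=0$, any two of these laws, for the same $i$, are $6m\epsilon$-close.*

*Proof.* Call an $(\epsilon,\delta)$-relation a *step*. Let $\bar p(\zeta)$ be the law of $M$ on the unscrubbed context determined by $\zeta$, with the first block drawn from $D^b$.

Suppose $\zeta$ and $\zeta'$ differ in one row. By (A1) for that row, $\bar p(\zeta)$ and $\bar p(\zeta')$ are each one step from the law with that row blanked. So they are two steps apart.

The laws $p_i^0(\cdot\mid\zeta)$ and $p_i^1(\cdot\mid\zeta)$ are one step apart. If $r\notin B_i$, the first equals $\bar p(\zeta)$. If $r\in B_i$, the second does not depend on the value of row $r$, and averaging (A1) over that value puts it one step from $\bar p(\zeta)$. In either case both are within two steps of $\bar p(\zeta)$.

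Changing one coordinate therefore takes at most six steps, and any change takes at most $2m+4\le6m$ steps. Finally, $6e^{5\epsilon}\le7$. ∎

The next lemma is a technical device. It removes $\delta$ and gives concentration of the log-likelihood ratio.

**Lemma 3.** *Let $V=(V_1,\dots,V_d)$ have independent coordinates. Suppose $p(\cdot\mid v)\approx_{6\epsilon,7\delta}p(\cdot\mid v')$ whenever $v,v'$ differ in one coordinate. Put $q=\mathbb E\,p(\cdot\mid V)$. Then there are laws $\tilde p(y\mid v)=q(y)e^{\ell(y,v)}$ on the support of $q$ such that*
$$\mathbb E\,\mathrm{TV}\big(p(\cdot\mid V),\tilde p(\cdot\mid V)\big)\le28d\delta,\qquad \mathbb E\,e^{\alpha\ell(y,V)}\le e^{1250\,\alpha^2d\epsilon^2}$$
*for every $y$ in that support and every $|\alpha|\ge1$.*

*Proof.* Let $\tau=25\epsilon\le1/4$. We modify $p$ in $d$ rounds, maintaining two properties after round $j$:

- The closeness hypothesis holds in the coordinates after $j$.
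- The averages $f_l(y)=\mathbb E[p(y\mid V)\mid V_{\le l}]$ satisfy $f_0=q$ and $|f_l-f_{l-1}|\le\tau f_{l-1}$ for $1\le l\le j$.

In round $j$, fix $v_{<j}$. Let $\pi_a$ be the current $f_j$ at $V_j=a$, and let $\pi=\mathbb E_a\pi_a$. By mixing, $\pi_a\approx_{6\epsilon,7\delta}\pi$. Give $(a,y)$ the product of the law of $V_j$ and $\pi$. The function
$$u^*(a,y)=\pi_a(y)/\pi(y)-1$$
has mean zero in each variable separately.

Clip $u^*$ to $[e^{-6\epsilon}-1,\ e^{6\epsilon}-1]$. This changes it by at most $14\delta$ in $L^1$. Then apply the operator $(I-\mathbb E_a)(I-\mathbb E_y)$, which fixes $u^*$ and has norm at most $4$ on both $L^1$ and $L^\infty$. The result $u$ has mean zero in each variable, and
$$|u|\le4(e^{6\epsilon}-1)\le\tau,\qquad\|u-u^*\|_1\le56\delta .$$
So $\pi'_a=\pi\cdot(1+u(a,\cdot))$ is a probability law, $\mathbb E_a\pi'_a=\pi$, and $\mathbb E_a\mathrm{TV}(\pi_a,\pi'_a)\le28\delta$.

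A maximal coupling gives a channel that takes $\pi_a$ to $\pi'_a$ and alters its input with probability $\mathrm{TV}(\pi_a,\pi'_a)$. Apply it to every $p(\cdot\mid v)$ with $v_{\le j}=(v_{<j},a)$. Closeness in later coordinates survives by post-processing, and $f_0,\dots,f_{j-1}$ are unchanged. Both properties now hold, and the round costs at most $28\delta$ in expected total variation.

Let $\tilde p$ be the result of round $d$. For each $y$ we have $\ell(y,V)=\sum_j\log(1+u_j)$, where the $u_j=f_j(y)/f_{j-1}(y)-1$ are martingale differences bounded by $\tau$. Each summand has conditional mean in $[-\tau^2,0]$ and lies in an interval of length at most $2.2\tau$. By Hoeffding's lemma, its conditional moment generating function at $\alpha$ is at most
$$\exp\big(|\alpha|\tau^2+(2.2\alpha\tau)^2/8\big)\le e^{2\alpha^2\tau^2}.$$
Multiplying over $j$ finishes the proof. ∎

Apply Lemma 3 at each time $i$ with $V=(W,Z_i)$, where $W$ is an independent fair bit selecting the world. Then $d\le2m$, and conditioning on $W$ at most doubles a nonnegative expectation. Put $\sigma=50\epsilon\sqrt m$. In each world we obtain laws $\tilde p_i(y\mid\zeta)=q_i(y)e^{\ell_i(y,\zeta)}$ with
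$$\mathbb E\,e^{\theta|\ell_i(y,Z_i)|}\le4e^{\theta^2\sigma^2}\qquad(\theta\ge1).\tag{2}$$
The function $\ell_i$ depends on the world, but $q_i$ does not.

Pass $Y_i$ through a maximal-coupling channel from $p_i^w(\cdot\mid Z_i)$ to $\tilde p_i(\cdot\mid Z_i)$, using fresh coins. Call the result $\tilde Y_i$, and let $\tilde P^w$ be the joint law. A union bound gives
$$\mathrm{TV}(P^w,\tilde P^w)\le112\,tm\delta.\tag{3}$$
As in Lemma 1, $\tilde Y_i$ has law $\tilde p_i(\cdot\mid Z_i)$ given $\mathcal F_i=(B_{>i},\tilde Y_{>i})$. Put
$$\Lambda=\sum_{i=1}^t\ell_i(\tilde Y_i,Z_i),\qquad Q=q_1\otimes\dots\otimes q_t .$$
We have $\mathbb E[e^{-\ell_i(\tilde Y_i,Z_i)}\mathbf 1\{\tilde Y_i=y\}\mid\mathcal F_i]=q_i(y)$. Conditioning on $\mathcal F_1,\mathcal F_2,\dots$ in turn therefore gives, in both worlds,
$$\mathbb E\big[e^{-\Lambda}\mathbf 1\{\tilde Y\in S\}\big]=Q(S).\tag{4}$$

**Lemma 4.** *Let $\lambda\ge1$. In both worlds, $\mathbb E\,e^{\pm\lambda\Lambda}\le e^{81\,st\sigma^2\lambda^2}$. If $30\lambda\sigma\sqrt s\le1$, then also $\mathbb E\,e^{\pm\lambda\Lambda}\le e^{423\,t\sigma^2\lambda^2}$.*

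*Proof.* Define
$$\phi_{i,\alpha}=\sum_yq_i(y)e^{\alpha\ell_i(y,Z_i)}=\mathbb E\big[e^{(\alpha-1)\ell_i(\tilde Y_i,Z_i)}\mid\mathcal F_i\big].$$
Let $A\ge\max\{1,|\alpha|\}$. Taylor's theorem gives $|e^{\alpha x}-1-\alpha(e^x-1)|\le A^2x^2e^{A|x|}$. Since $\phi_{i,1}=1$, it follows that
$$|\phi_{i,\alpha}-1|\le A^2\sum_yq_i(y)\,\ell_i(y,Z_i)^2e^{A|\ell_i(y,Z_i)|}.$$
For an integer $j\ge1$, use $x^2\le(e\beta)^{-2}e^{2\beta|x|}$ with $\beta=1/(2\sigma\sqrt j)$. Minkowski's inequality and (2) give
$$\|\phi_{i,\alpha}-1\|_j\le\frac{4A^2}{(e\beta)^2}\,e^{j(2\beta+A)^2\sigma^2}\le16jA^2\sigma^2e^{2jA^2\sigma^2}.\tag{5}$$

*First bound.* Taking $j=1$ gives $\mathbb E\phi_{i,\alpha}\le e^{18A^2\sigma^2}$. Terms of $\Lambda$ whose indices agree modulo $s+1$ use disjoint random blocks and coins, so they are independent. Apply Hölder's inequality to the $s+1$ classes, as in [14], and take $A=(s+2)\lambda$:
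$$\mathbb E\,e^{\pm\lambda\Lambda}\le\prod_i\big(\mathbb E\phi_{i,1\pm(s+1)\lambda}\big)^{1/(s+1)}\le\exp\Big(18t\,\frac{(s+2)^2}{s+1}\,\sigma^2\lambda^2\Big).$$
The claim follows from $(s+2)^2/(s+1)\le9s/2$.

*Second bound.* Take $\alpha=1\pm2\lambda$ and $A=3\lambda$, so that $x=sA^2\sigma^2\le1/100$. By (5) and $\binom sj\le(es/j)^j$,
$$\mathbb E\phi_{i,\alpha}^s\le1+\sum_{j=1}^s\binom sj\|\phi_{i,\alpha}-1\|_j^j\le\sum_{j\ge0}(47x)^j\le e^{94x}.$$
Successive conditioning shows that $e^{\pm2\lambda\Lambda}/\prod_i\phi_{i,\alpha}$ has mean one. Moreover, the $Z_i$ whose indices agree modulo $s$ are independent. The Cauchy–Schwarz and Hölder inequalities now give
$$\mathbb E\,e^{\pm\lambda\Lambda}\le\Big(\mathbb E\prod_i\phi_{i,\alpha}\Big)^{1/2}\le\prod_i\|\phi_{i,\alpha}\|_s^{1/2}\le e^{47tA^2\sigma^2}=e^{423\,t\sigma^2\lambda^2}.\qquad∎$$

From now on, $a_0=1/4500$.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Assume (A1) and (A3) with $0<\epsilon\le1/100$, and let $L>0$. Then $G$ is $(\epsilon_t,\delta_t)$-CW private with*
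$$\delta_t=e^{-L}+112(1+e^{\epsilon_t})\,tm\delta$$
*for either of the following choices:*

*(a) $\epsilon_t=C\big(stm\epsilon^2+\epsilon\sqrt{stmL}\big)$;*

*(b) $\epsilon_t=C\big(tm\epsilon^2+\epsilon\sqrt{tmL}+\epsilon\sqrt{sm}\,L\big)$, provided $\epsilon\sqrt{sm}\le a_0$.*

*Proof.* We use the probability-preservation argument for Rényi divergences [15]. Suppose that $\lambda\ge3$ and that $\mathbb E e^{\pm\lambda\Lambda}\le e^{\rho\lambda^2}$ in both worlds. Hölder's inequality and (4), used in world $0$ and world $1$ respectively, give
$$\tilde P^0(S)\le e^{\rho\lambda}Q(S)^{\lambda/(\lambda+1)},\qquad Q(S)\le e^{\rho\lambda}\tilde P^1(S)^{(\lambda-1)/\lambda}.$$
If $\tilde P^0(S)\ge e^{-L}$, it follows that
$$\tilde P^1(S)\ge\big(e^{-2\rho\lambda}\tilde P^0(S)\big)^{(\lambda+1)/(\lambda-1)}\ge e^{-4\rho\lambda-3L/\lambda}\,\tilde P^0(S).$$
The worlds can be exchanged, so $\tilde P^0$ and $\tilde P^1$ are $(4\rho\lambda+3L/\lambda,\ e^{-L})$-close.

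For (a), take $\rho=81st\sigma^2$ and $\lambda=3+\sqrt{L/\rho}$. The loss is at most $12\rho+7\sqrt{\rho L}$.

For (b), take $\rho=423t\sigma^2$ and
$$\lambda=\min\big\{3+\sqrt{L/\rho},\ 1/(30\sigma\sqrt s)\big\}.$$
The condition $\epsilon\sqrt{sm}\le a_0$ ensures $\lambda\ge3$. The loss is at most $12\rho+7\sqrt{\rho L}+90\sigma\sqrt s\,L$.

In both cases, (3) transfers the guarantee to $P^0,P^1$ with the stated $\delta_t$. ∎

The constants have not been optimized. Theorem 3 gives a small loss only when $\epsilon$ is well below $1/\sqrt{tm}$. The next section shows that this restriction is necessary.

## 4 Optimality of the Bounds

In this section we construct mechanisms that attain the preceding bounds under (A3). A row lies in at most $k$ windows, but a chain of parities carries its effect to all $t$ outputs. Parities are a familiar source of composition failures on a fixed database; see [7, Example 4.2].

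### 4.1 Case of pure privacy

**Construction.** Let $b\ge4$. A row is a pair $(\kappa,v)$ of independent fair signs, and $\bot$ is read as $(+1,+1)$. For a block $B$, let the *key* $K(B)$ be the product of its $\kappa$'s. Put $d=2\lfloor b/4\rfloor$. Let $T$ and $T'$ be the sums of $v$ over the first $d$ rows and the next $d$ rows, and define
$$g(B)=\tfrac12\operatorname{sign}(TT')\min\{|T|,|T'|\}.$$
This is an integer, and changing one row changes it by at most $1$.

Given $\psi:\mathbb Z\to[-\gamma,\gamma]$, define
$$M_\psi(B_1,\dots,B_k)=\big(K(B_1)K(B_2),\ K(B_1)g(B_1),\ \xi\big).$$
Here $\xi$ is a random sign with
$$\Pr[\xi=\pm1]=\frac1{1+e^{\mp\theta}},\qquad\theta=\psi\big(g(B_2)+\dots+g(B_k)\big).$$
Call $\psi$ *admissible* if any two consecutive values either differ by at most $\epsilon$ or are $-\epsilon$ and $\epsilon$.

**Lemma 5.** *If $\psi$ is admissible, then $M_\psi$ satisfies (A1) with $\delta=0$, and (A2).*

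*Suppose further that the protected row lies in $B_{t+1}$ and has $\kappa=-1$. From the outputs and $X_{t\downarrow}$ one can compute $\hat g_2,\dots,\hat g_t$, which in both worlds are i.i.d. copies of $g$. Given these, the signs $\xi_1,\dots,\xi_t$ in world $w$ are independent, with parameters*
$$\theta_i=\psi\big((-1)^wS_i+o_i^w\big),\qquad S_i=\sum_{j=i+1}^{\min\{i+s,t\}}\hat g_j .$$
*Here $o_i^w$ is the sum of $g$, in world $w$, over the blocks of $X_{i\downarrow}$ with index above $t$.*

*Proof.* Negating the first $d$ values of $v$ negates $g$, so $g$ is symmetric. Negating all values of $v$ preserves $g$, so fixing one row does not change its law. With one row fixed, the key is still uniform and independent of $g$.

Hence the first two output coordinates are a fair sign and an independent copy of $g$. This holds for every context, protected row and world. Given the context, they are also independent of $\xi$.

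It remains to compare laws of $\xi$. Its log-probabilities are $1$-Lipschitz in $\theta$, and the parameters $\pm\epsilon$ give likelihood ratios $e^{\pm\epsilon}$. This proves (A1). Any two parameters in $[-\gamma,\gamma]$ give ratios at most $e^\gamma$, which proves (A2).

To decode, start from the real key $K(B_{t+1})$ and multiply by the first coordinates of $Y_t,Y_{t-1},\dots$ in turn. Blanking the protected row negates the key of $B_{t+1}$, so this produces $(-1)^wK(B_j)$ for every $j\le t$. The second coordinates then give $\hat g_j=(-1)^wg(B_j)$. The remaining claims follow from the symmetry of $g$. ∎

Since $\bot$ is read as an ordinary value, the attacks below also distinguish two values of the protected row, given the other rows of $X_{t\downarrow}$.

**Theorem 4.** *Fix $k,t\ge2$ and $0<\epsilon\le\gamma<\infty$, and let $\delta=0$. A guarantee $(\epsilon',\delta')$ holds for $G$ for every block size, row distribution and mechanism satisfying (A1)–(A3) if and only if the product pair in (1) is $(\epsilon',\delta')$-close.*

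*Proof.* Sufficiency is Theorem 2. For necessity, let $\psi(j)=\min\{\gamma,j\epsilon\}$ for $j\ge1$, and $\psi(j)=-\psi(1-j)$ for $j\le0$. This function is admissible.

Choose $B_{t+1}$ with $T=T'=-2$ and first row $(-1,-1)$, and protect that row. Let all later blocks have $g=0$. Blanking changes $g(B_{t+1})$ from $1$ to $0$. Hence $\theta_t=(-1)^w\epsilon$, and all $o_i^w$ lie in $\{0,1\}$.

Let $b\to\infty$. For each $i<t$, the central limit theorem shows that $S_i/\sqrt d$ converges to a law without atoms. So $\theta_i=(-1)^w\gamma\operatorname{sign}(S_i)$ with probability tending to one. The law of
$$\big(\xi_t,\ (\xi_i\operatorname{sign}S_i)_{i<t}\big)$$
therefore converges, up to relabelling, to $U^w_\epsilon\otimes(U^w_\gamma)^{\otimes(t-1)}$. Closeness survives post-processing and this limit. ∎

For finite $b$, the answer depends on how large the sums $S_i$ can be. Define
$$H(u)=\min\Big\{m,\ \sqrt{m(1+su/t)}\Big\}.$$
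We use the following bound for a sum $\Sigma_N$ of $N$ fair signs, valid for $u\ge1$:
$$\Pr\Big[\Sigma_N\ge\tfrac13\sqrt{N\min\{N,u\}}\Big]\ge24^{-u}.\tag{6}$$
To prove it, split the signs into $\min\{N,\lfloor u\rfloor\}$ groups of nearly equal size. By the Paley–Zygmund inequality and symmetry, a group of size $N'$ has sum at least $\sqrt{N'/2}$ with probability at least $1/24$. Require this of every group.

**Lemma 6.** *There are absolute constants $a_1\in(0,1]$ and $C_1$ such that the following holds for every $u\ge1$. With probability at least $e^{-C_1u}$, at least $a_1t$ indices $i$ satisfy $|S_i|\ge a_1H(u)$.*

*Proof.* Let $I$ be the set of indices $i$ with $t-i\ge(t-1)/2$. Then $|I|\ge t/2$, and for $i\in I$ the sum $S_i$ has between $s/2$ and $s$ terms. By (6), $\mathbb E|g|\gtrsim\sqrt b$. Also $\mathbb Eg^4\le\mathbb ET^4\lesssim b^2$.

Suppose first that $u\le t$. Tilt each $\hat g_j$ independently by the density $1+\eta\operatorname{sign}(\hat g_j)$, where $\eta=\frac12\sqrt{u/t}$. The law of $|\hat g_j|$ is unchanged. The new mean is $\asymp\eta\sqrt b$, and the new variance is $\asymp b$. So under the tilt, for $i\in I$,
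$$\mathbb ES_i^2\asymp sb+s^2\eta^2b\asymp m(1+su/t),\qquad\mathbb ES_i^4\lesssim(\mathbb ES_i^2)^2 .$$
By Paley–Zygmund, $|S_i|\gtrsim H(u)$ with tilted probability at least an absolute constant $p>0$. The fraction of indices in $I$ with this property is then at least $p/2$ with tilted probability at least $p/2$.

The density of the whole tilt has second moment at most $(1+\eta^2)^t\le e^{u/4}$. By Cauchy–Schwarz, the same event has original probability at least $(p/2)^2e^{-u/4}$.

Now suppose that $u>t$. The law of the $S_i$ is the same in both worlds, so work in world $0$. Apply (6), with $u/t$ in place of $u$, to both sums $T,T'$ in each of $B_2,\dots,B_t$. With probability at least $24^{-2u}$, every $\hat g_j\gtrsim\min\{b,\sqrt{bu/t}\}$. On this event, for all $i\in I$,
$$S_i\gtrsim\min\{m,\sqrt{msu/t}\}\gtrsim H(u).\qquad∎$$

We can now determine the worst-case loss. It has the form familiar from DP, with an effective parameter $\gamma_*$ for each run.

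**Theorem 5.** *Let $b\ge4$, $k,t\ge2$, $L\ge1$ and $0<\epsilon\le\min\{\gamma,1/100\}$. The value $\gamma=\infty$ is allowed and means that (A2) is dropped. Let $\epsilon^*$ be the least number such that $G$ is $(\epsilon^*,e^{-L})$-CW private for all $D$ and $M$ satisfying (A1)–(A3) with $\delta=0$. Put*
$$\gamma_*=\min\Big\{\gamma,\ \epsilon m,\ \epsilon\sqrt{m(1+sL/t)}\Big\},\qquad\Phi=\min\Big\{t\gamma_*,\ t\gamma_*^2+\gamma_*\sqrt{tL}\Big\}.$$

*(a) If $\epsilon\sqrt{sm}\le a_0$ or $\Phi\le a_0L$, then $\epsilon^*\lesssim\Phi$.*

*(b) If $L$ exceeds an absolute constant and $\Phi\ge e^{-L/2}$, then $\epsilon^*\gtrsim\Phi$.*

*Proof.* (a) If $\gamma_*=\gamma$, apply Theorem 2. If $\gamma_*=\epsilon m$, Lemma 2 gives (A2) with parameter $6\gamma_*$ on the consistent contexts. These are the only contexts used in the proof of Theorem 2, so that theorem applies again.

Otherwise $\gamma_*=x\sqrt{1+sL/t}$, where $x=\epsilon\sqrt m$. Let $\Phi_1,\Phi_2$ be the two terms defining $\Phi$. Up to constants, the bounds of Theorem 3 are
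$$E_a=stx^2+x\sqrt{stL},\qquad E_b=tx^2+x\sqrt{tL}+x\sqrt s\,L .$$
We always have $E_b\le2\Phi_2$ and $\max\{tx,\ x\sqrt{stL}\}\le\Phi_1$. In particular, $E_a\le2\Phi_1$ whenever $stx^2\le L$.

Suppose $x\sqrt s\le a_0$, so that both bounds apply. If $t\le L$, then $stx^2\le L$ and $E_a\le2\Phi_1$. If $t>L$, then $E_b\le3\Phi_1$. In either case $\min\{E_a,E_b\}\le3\Phi$.

Suppose instead that $x\sqrt s>a_0$ and $\Phi\le a_0L$. Then $\Phi_2\ge x\sqrt s\,L>\Phi$, so $\Phi=\Phi_1$. It follows that $x\sqrt{stL}\le L$. Hence $stx^2\le L$ and $E_a\le2\Phi$.

(b) Put $C_2=C_1+\log24$ and $u=L/(4C_2)$. We may assume $u\ge1$. Let
$$\theta_0=\min\{\gamma,\ a_1\epsilon H(u)\}\asymp\gamma_*,$$
and let $\psi(j)$ be $\epsilon j$ clipped to $[-\theta_0,\theta_0]$. Let every block after $B_t$ have $T'=0$. Protect the first row of $B_{t+1}$, with value $(-1,+1)$. Then all $o_i^w$ vanish.

The event of Lemma 6 is determined by the $\hat g_j$, so it is observable and has the same probability in both worlds. On this event, choose $N=\lceil a_1t\rceil$ of its indices by a fixed rule and report their signs $\xi_i\operatorname{sign}(S_i)$. Otherwise report a blank. Given the event, the reported signs are i.i.d. with mean $(-1)^w\mu$, where
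$$\mu=\tanh(\theta_0/2)\ge\tfrac14\min\{1,\theta_0\}.$$
If their sum is $\Sigma$, the log-likelihood ratio of the report is $\theta_0\Sigma$.

In world $0$, $\Sigma$ stochastically dominates a sum of fair signs, so it satisfies (6). If $N\mu^2\ge8$, Chebyshev's inequality also gives $\Sigma\ge N\mu/2$ with probability at least $1/2$. If $N\mu^2<8$, the threshold in (6) is already $\gtrsim N\mu$. So with conditional probability at least $24^{-u}$,
$$\theta_0\Sigma\gtrsim\theta_0\max\Big\{N\min\{1,\theta_0\},\ \sqrt{N\min\{N,u\}}\Big\}\gtrsim\Phi .$$

We have found an event $S$ with $P^0(S)\ge e^{-C_2u}=e^{-L/4}$ and $P^1(S)\le e^{-a_2\Phi}P^0(S)$, for an absolute constant $a_2>0$. Hence
$$P^0(S)-e^{a_2\Phi/2}P^1(S)\ge e^{-L/4}\big(1-e^{-a_2\Phi/2}\big).$$
The right side exceeds $e^{-L}$ when $\Phi\ge e^{-L/2}$ and $L$ is large enough. Thus $\epsilon^*>a_2\Phi/2$. ∎

For example, drop (A2) and suppose that $t\ge kL$ and $\epsilon\sqrt{kn}\le a_0$. Then $\gamma_*\asymp\epsilon\sqrt n$, and under the conditions of part (b),
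$$\epsilon^*\asymp tn\epsilon^2+\epsilon\sqrt{tnL}.$$
Outside the ranges stated in Theorem 5, we do not claim matching bounds.

### 4.2 Case of approximate privacy

The term $tm\delta$ in Theorem 3 has the right order when $\epsilon_t=O(1)$ and $tm\delta\le1$.

**Proposition 1.** *Let $b,k,t\ge2$ and $\delta\in(0,1]$. Under (A3), some mechanism satisfies (A1) with parameters $(0,\delta)$, while every guarantee $(\epsilon_t,\delta_t)$ for $G$ has*
$$\delta_t\ge1-\exp\big(-\min\{tm\delta/6,\ t/2\}\big).$$

*Proof.* Use the same rows and keys. Replace $g(B)$ by the vector of the $h=\lfloor b/2\rfloor\ge b/3$ products $v_{2j-1}v_{2j}$. Replace $\xi$ by a report of the position and value of at most one of the $sh$ products in blocks $2,\dots,s+1$ of the window. Each product is chosen with probability $\delta_0=\min\{\delta,1/(sh)\}$.

The first two output coordinates are uniform even with one row fixed. Blanking a context row alters the report with probability at most $\delta$. This gives (A1).

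Protect a row $(-1,+1)$ of $B_{t+1}$ and decode as in Lemma 5. Consider the event that some reported product from $B_2,\dots,B_t$ agrees with its decoded value. It is impossible in world $1$. In world $0$ its probability is
$$1-\prod_{j=1}^{t-1}\big(1-\min\{s,j\}h\delta_0\big)\ge1-e^{-sth\delta_0/2},$$
because $\min\{s,j\}\ge js/(t-1)$. Finally, $sh\delta_0\ge\min\{m\delta/3,1\}$. ∎

### 4.3 Case of adaptive queries

The proofs of Theorems 2 and 3 allow a different mechanism at each time, provided the sequence is fixed in advance. In contrast with DP, the square-root bound of Theorem 2 fails if mechanisms are chosen from earlier answers.

**Proposition 2.** *Let $b,k\ge2$ and $\gamma>0$. Under (A3), there are two mechanisms satisfying (A1) and (A2) with $\epsilon=\gamma$ and $\delta=0$, and an adaptive rule for choosing between them, for which every guarantee $(\epsilon_t,\delta_t)$ satisfies*
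$$\epsilon_t+2\delta_t\ge2\big(1-(1-\tanh(\gamma/2))^t\big).$$
*The right side is $(1-o(1))\,t\gamma$ as $t\gamma\to0$.*

*Proof.* Let $\eta=\tanh(\gamma/2)$. For a sign $u$, let $M_u$ output $uK(B_2)$ with probability $\eta$, and $K(B_1)K(B_2)$ otherwise. Given the context and any one row, the output probabilities are $(1\pm\eta)/2$. Their ratio is $e^\gamma$, so both assumptions hold.

Run $M_{u_i}$ at time $i$, where $u_1=1$ and $u_{i+1}=u_iY_i$. The product $u_iK(B_i)$ starts as a fair sign. Each step resets it to $1$ with probability $\eta$ and otherwise preserves it. Its final mean is therefore $a=1-(1-\eta)^t$.

Blanking a row of $B_{t+1}$ with $\kappa=-1$ negates the last key. So the observable sign $u_{t+1}$ has mean $a$ in one world and $-a$ in the other. Privacy requires
$$\frac{1+a}2\le e^{\epsilon_t}\,\frac{1-a}2+\delta_t ,$$
which gives $a\le\tanh(\epsilon_t/2)+\delta_t\le\epsilon_t/2+\delta_t$. ∎

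## References

[1] *Composition Theorem for streaming CW-privacy.* Manuscript.

[2] P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.

[3] J. Dong, A. Roth, W. Su. Gaussian differential privacy. arXiv:1905.02383.

[4] R. Bassily, A. Groce, J. Katz, A. Smith. Coupled-worlds privacy: exploiting adversarial uncertainty in statistical data privacy. FOCS 2013.

[5] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, A. Thakurta. Noiseless database privacy. ASIACRYPT 2011.

[6] D. Breutigam, R. Reischuk. Parallel composition for statistical privacy. arXiv:2602.09627.

[7] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718.

[8] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629.

[9] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. arXiv:1602.07726.

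[10] R. Rogers, A. Roth, A. Smith, O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. FOCS 2016.

[11] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. arXiv:2303.12921.

[12] R. Bassily, Y. Freund. Typical stability. Preprint, 2016.

[13] K. Banihashem, M. Bateni, H. Esfandiari, S. Goudarzi, M. Hajiaghayi. Replicable composition. arXiv:2604.10423.

[14] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* 24, 2004.

[15] I. Mironov. Rényi differential privacy. CSF 2017.
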